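# A SHORT CONVERGENCE PROOF FOR GLiCD MESSAGE-PASSING UNDER PRECISE CONDITIONS ON THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the error bound that Zhang and Heusdens stated for their generalized linear coordinate-descent (GLiCD) algorithm on pairwise diagonally dominant convex programs. The proof differentiates the update equation once and inspects its largest coordinate, which gives explicit contraction factors. We assume that fixed weighting factors satisfy the authors' curvature condition for every initial estimate, or just for those on the segment from the given one to the optimum. Convergence follows if the weights do not grow too quickly, for instance if they are bounded. Neither qualification can be dropped. The bound can fail if the curvature condition holds along one run only, and convergence can fail if the weights grow too quickly.

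***Index Terms*—** Convex optimization, message passing, diagonal dominance, contraction

## 1. INTRODUCTION

Let $G=(V,E)$ be a finite undirected graph, and consider minimizing

$$f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j),\qquad x\in\mathbb R^{V},\tag{1}$$

by exchanging messages between neighboring nodes.

For the min-sum algorithm, convergence under diagonal dominance is well understood. Weiss and Freeman [1] treated quadratic objectives, and Moallemi and Van Roy [2] treated convex ones. The proof in [2] interpolates between the given initial messages and messages that produce the optimum. It bounds the resulting derivative by a Neumann series on a computation tree. Zhang and Fu [3] later used the same method to sharpen the bound.

Zhang and Heusdens [4] introduced the GLiCD algorithm, whose messages are linear and whose updates are damped by weighted quadratic penalties. Their Theorem 3.1 asserts that the error contracts in the infinity norm, and tends to zero, when the weights dominate the curvature of the edge functions. They outline a proof that tracks the influence of the initial estimate through the norms of certain matrices, and defer the details to a manuscript in preparation. We know of no published proof. Their related paper [5], of which we have seen only the abstract, concerns quadratic objectives.

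In this paper we prove the bound from a single scalar inequality. The argument needs no computation tree or series, and it computes no matrix inverse or matrix norm. The idea of following the initial estimate comes from [4], and the interpolation from [2]. Inspecting the largest coordinate is the classical device behind Varah's bound [6] for diagonally dominant matrices.

The statement in [4] needs care in two places.

- Its curvature condition involves the iterates, so it can be asked of one run or, with the same weights, of every run. Under the first reading the theorem is false (Example 3.1). Under the second reading we prove the bound in full, and from a weaker hypothesis (Theorem 3.1). The first reading remains sufficient for the bound when the edge functions are quadratic or the start is near the optimum (Corollary 3.1).
- Under either reading, the bound does not imply convergence for arbitrary weights. We add a growth condition, and show that it is necessary for some averaging problems (Section 4).

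## 2. PROBLEM FORMULATION

We work with the class of problems used in [2, 4].

**Definition 2.1 (Pairwise separable convex program).** Problem (1) is such a program if all $f_i$ and $f_{ij}$ are twice continuously differentiable, each $f_i$ is strictly convex and coercive, each $f_{ij}$ is convex, and $\inf_x\partial^2f(x)/\partial x_i^2>0$ for every $i$.

The minimizer $x^*$ then exists and is unique. Let $N(i)$ be the set of neighbors of $i$, let $d\ge1$ be the largest degree, and let $\vec E$ be the set of directed edges $[j,i]$. We adopt the convention $f_{ij}(x_i,x_j)=f_{ji}(x_j,x_i)$, and write $\partial_1,\partial_2$ for the partial derivatives in the first and second arguments. Throughout, $\|\cdot\|$ is the infinity norm.

## 3. THE GLiCD ALGORITHM AND ITS CONVERGENCE

### 3.1. The update equations

A *state* $x\in\mathbb R^{\vec E}$ holds an estimate $x_i^j$ of $x_i^*$ for each $[j,i]\in\vec E$. The state $x^*_{edge}$ is the one with $x_i^j=x_i^*$ for all $[j,i]$. In state $x$, node $i$ receives from $u\in N(i)$ the linear message with slope

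$$z_{ui}=\partial_1f_{iu}(x_i^u,x_u^i).\tag{2}$$

(The subscripts of $z$ in [4, (9)–(10)] are interchanged. We use the indexing required by [4, (3)–(8)]. Our counterexamples are the same with either indexing.)

At time $k$, positive weights $\eta_i^{u(k)}$ are given. We omit the index $k$ when it is fixed. The next state $y=T_k(x)$ is computed edge by edge: the pair $(y_i^j,y_j^i)$ minimizes $f_{ij}(p,q)+h_i^j(p)+h_j^i(q)$, where

$$h_i^j(p)=f_i(p)+\sum_{u\in N(i)\setminus j}\Big[z_{ui}\,p+\frac{\eta_i^u}{2}(p-x_i^u)^2\Big].\tag{3}$$

This objective is strictly convex and coercive. Put $H_i^j=\sum_{u\in N(i)\setminus j}\eta_i^u$. Then $y$ is the unique solution of the stationarity equations

$$f_i'(y_i^j)+\partial_1f_{ij}(y_i^j,y_j^i)+H_i^jy_i^j=\sum_{u\in N(i)\setminus j}\big[\eta_i^ux_i^u-\partial_1f_{iu}(x_i^u,x_u^i)\big],\qquad [j,i]\in\vec E.\tag{4}$$

A *run* is a sequence with $\hat x^{(k+1)}=T_k(\hat x^{(k)})$. For $x=y=x^*_{edge}$, equation (4) reduces to $\partial f(x^*)/\partial x_i=0$. Hence every $T_k$ fixes $x^*_{edge}$.

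### 3.2. The convergence theorem

**Definition 3.1 (Pairwise diagonal dominance [4]).** The function $f$ is pairwise diagonally dominant if, for all nodes $i$ and directed edges $[j,i]$,

$$K_i:=\inf f_i''>0,\qquad |\partial_1\partial_2f_{ij}|\le\partial_1^2f_{ij}\ \text{ on }\mathbb R^2.\tag{5}$$

We say that the weights of time $k$ *cover* a state $x$ if

$$\eta_i^{u(k)}\ge\partial_1^2f_{iu}(x_i^u,x_u^i)\qquad\text{for all }[u,i]\in\vec E.\tag{6}$$

A run is *covered* if, for every $k$, the weights of time $k$ cover its $k$th state. This is the curvature condition (13) of [4]. Define

$$\lambda_{k+1}=\max_{[j,i]\in\vec E}\frac{H_i^{j(k)}}{K_i+H_i^{j(k)}}\in[0,1),\qquad \bar\eta_k=\max_{[u,i]\in\vec E}\eta_i^{u(k)}.\tag{7}$$

**Theorem 3.1.** *Consider a pairwise separable convex program with a pairwise diagonally dominant objective. Fix the weights and an initial estimate $\hat x^{(0)}$, and assume one of the following.*

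*(a) Every run that starts on the segment from $x^*_{edge}$ to $\hat x^{(0)}$ is covered. This holds in particular if all runs are covered.*

*(b) For every $k$, the weights of time $k$ cover each point of the segment from $x^*_{edge}$ to $\hat x^{(k)}$.*

*Then, for all $t\ge1$,*

$$\|\hat x^{(t)}-x^*_{edge}\|\le\Big(\prod_{k=1}^t\lambda_k\Big)\|\hat x^{(0)}-x^*_{edge}\|.\tag{8}$$

*Moreover, $\hat x^{(t)}\to x^*_{edge}$ provided that*

$$\sum_{k\ge0}\frac1{1+\bar\eta_k}=\infty.\tag{9}$$

*For bounded weights the convergence is geometric.*

*Proof.* By (5) and the convexity of $f_{ij}$, each edge objective has a positive definite Hessian. The implicit function theorem, applied to (4), therefore shows that $T_k$ is continuously differentiable.

*One step.* Let $x(s)$ be a continuously differentiable curve of states, and let $y(s)=T_k(x(s))$. Take a value of $s$ at which the weights of time $k$ cover $x(s)$. Choose $[j,i]$ with $|\dot y_i^j|=\|\dot y\|$, and differentiate the corresponding equation (4):

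$$\big(f_i''(y_i^j)+A+H_i^j\big)\dot y_i^j+B\,\dot y_j^i=\sum_{u\in N(i)\setminus j}\big[(\eta_i^u-A_u)\dot x_i^u-B_u\dot x_u^i\big].\tag{10}$$

Here $A,B$ are the values of $\partial_1^2f_{ij},\ \partial_1\partial_2f_{ij}$ at $(y_i^j,y_j^i)$, and $A_u,B_u$ are the values of $\partial_1^2f_{iu},\ \partial_1\partial_2f_{iu}$ at $(x_i^u,x_u^i)$.

Since $|B|\le A$ and $|\dot y_j^i|\le|\dot y_i^j|$, the left side has absolute value at least $(K_i+H_i^j)\|\dot y\|$. Since $|B_u|\le A_u\le\eta_i^u$, the $u$th term on the right has absolute value at most $\eta_i^u\|\dot x\|$. Thus $(K_i+H_i^j)\|\dot y\|\le H_i^j\|\dot x\|$, and so

$$\|\dot y\|\le\lambda_{k+1}\|\dot x\|.\tag{11}$$

*Iteration.* Assume (a). For $s\in[0,1]$, let $x^{(k)}(s)$ be the run started at $x^*_{edge}+s(\hat x^{(0)}-x^*_{edge})$. Applying (11) at times $0,\dots,t-1$ shows that $\|\dot x^{(t)}(s)\|$ is at most the right side of (8). Since $x^{(t)}(0)=x^*_{edge}$ and $x^{(t)}(1)=\hat x^{(t)}$, integration over $s$ gives (8).

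Under (b), integrate (11) along the segment from $x^*_{edge}$ to $\hat x^{(k)}$ instead. This gives $\|\hat x^{(k+1)}-x^*_{edge}\|\le\lambda_{k+1}\|\hat x^{(k)}-x^*_{edge}\|$, and (8) follows again.

*Limit.* With $K=\min_iK_i$ we have $1-\lambda_{k+1}\ge K/(K+d\bar\eta_k)$. Hence (9) implies $\prod_{k\le t}\lambda_k\le\exp\big(-\sum_{k\le t}(1-\lambda_k)\big)\to0$. Bounded weights give $\sup_k\lambda_k<1$. ∎

Suitable constant weights always exist, even when the curvature is unbounded. By compactness, large enough weights cover the closed ball of radius $\|\hat x^{(0)}-x^*_{edge}\|$ about $x^*_{edge}$. The one-step bound keeps the run in this ball, so (b) holds.

### 3.3. When only one run is covered

The weights must in general control the curvature at more points than the iterates themselves.

**Example 3.1.** On the complete graph with four nodes, take

$$f_i(x_i)=7x_i^2,\qquad f_{ij}(x_i,x_j)=\phi(x_i+x_j),\qquad \phi(w)=27\sqrt{1+w^2},$$

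and let all weights equal $1$. Definitions 2.1 and 3.1 are satisfied, and $x^*=0$. By (4), the state with all entries $p$ is mapped to the state with all entries $q$, where

$$16q+\phi'(2q)=2p-2\phi'(2p).$$

For $p=\pm\sqrt2$ we have $\phi'(2p)=18p$, so $q=-p$ solves this equation. Also $\phi''(2p)=27\cdot9^{-3/2}=1$.

The run started with all entries $\sqrt2$ is therefore covered, but it changes sign forever and its error stays equal to $\sqrt2$. No bound of the form (8) with $\lambda_k<1$ holds. Since (6) holds with equality on this run, the example also defeats the adaptive rule that sets each weight to the current curvature.

In two cases, covering one run is enough.

**Corollary 3.1.** *Let $f$ be as in Theorem 3.1, and suppose only that the run from $\hat x^{(0)}$ is covered.*

*(i) If every $f_{ij}$ is quadratic, all conclusions of Theorem 3.1 hold.*

*(ii) There is an $r>0$, depending only on $f$, such that if $\|\hat x^{(0)}-x^*_{edge}\|\le r$, the conclusions hold with $(1+\lambda_k)/2$ in place of $\lambda_k$.*

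*Proof.* In case (i), condition (6) does not depend on the state, so all runs are covered.

For (ii), put $\delta=K/(4d)$. Choose $r$ so that each $\partial_1^2f_{iu}$ varies by at most $\delta$ on the closed ball of radius $r$ about $x^*_{edge}$. Suppose $\hat x^{(k)}$ lies in this ball. Along the segment from $x^*_{edge}$ to $\hat x^{(k)}$ we have $|B_u|\le A_u\le\eta_i^u+\delta$, and hence $|\eta_i^u-A_u|+|B_u|\le\eta_i^u+2\delta$. Equation (10) now gives

$$(K_i+H_i^j)\|\dot y\|\le(H_i^j+K_i/2)\|\dot x\|,$$

so $\|\dot y\|\le\frac12(1+\lambda_{k+1})\|\dot x\|$. By integration, the error shrinks by this factor. In particular $\hat x^{(k+1)}$ stays in the ball, and induction proves the bound. Each gap $1-\lambda_k$ has only been halved, so the limit follows as before. ∎

## 4. APPLICATION TO THE AVERAGING PROBLEM

To average measurements $b_i$ over a sensor network, [4] follows [7] and takes

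$$f_i(x_i)=\tfrac12(x_i-b_i)^2,\qquad f_{ij}(x_i,x_j)=\tfrac\alpha2(x_i-x_j)^2,\qquad\alpha>0.$$

Here $K_i=1$, and (6) says that every weight is at least $\alpha$. For a constant weight $\eta\ge\alpha$, Theorem 3.1 gives convergence to the minimizer from every initial estimate, with factor

$$\lambda=\frac{(d-1)\eta}{1+(d-1)\eta}.$$

The same problem shows that (8) and (9) are sharp.

**Example 4.1.** Let $G$ be $d$-regular with $d\ge2$. Take all $b_i=0$, so that $x^*=0$, and let all weights of time $k$ equal $\eta_k\ge\alpha$. Then every run is covered. Start with all entries equal to $1$. The messages vanish, and by (4) all entries of $\hat x^{(k)}$ equal a number $c_k$, where

$$c_{k+1}=\frac{(d-1)\eta_k}{1+(d-1)\eta_k}\,c_k=\lambda_{k+1}c_k.$$

Thus (8) holds with equality. Furthermore,

$$\frac1{c_t}=\prod_{k<t}\Big(1+\frac1{(d-1)\eta_k}\Big),$$

so the run tends to $x^*_{edge}$ if and only if $\sum_k1/\eta_k=\infty$. Because $\eta_k\ge\alpha$, this is equivalent to (9). For instance, the weights $\eta_k=2^k\alpha$ satisfy the condition of [4], yet the run does not reach the optimum in the limit.

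## 5. CONCLUSION

The GLiCD error bound for pairwise diagonally dominant programs follows by comparing the two sides of the differentiated update equation at its largest coordinate. It holds when the weights cover all runs, or more generally under either segment condition of Theorem 3.1. It then implies convergence whenever the weights satisfy (9). The two examples show that the theorem of [4] is false if only one run is required to be covered, or if the growth of the weights is unrestricted.
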